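\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsfonts,amsmath,amssymb,times}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\noindent {\bf Proof \ }}{\hfill ~$\dashv$\medskip}
\renewcommand{\phi}{\varphi}
\newcommand{\m}{{\mathcal M}}
\newcommand{\n}{{\mathcal N}}
\newcommand{\cl}{{\mathcal C}}
\newcommand{\imp}{\rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\hK}{\hat{K}}
\newcommand{\arc}{\mathit{arc}}
\newcommand{\case}[1]{\medskip\noindent{\bf #1}}

\begin{document}
\title{A dichotomy for the finitary axiomatizability of $APAL$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study arbitrary public announcement logic $APAL$, with finitely many agents (at least two) and infinitely many atoms, on nonempty classes of models that are closed under products with finite models. Exactly one of the logics of such classes has a finitary axiomatization. This logic is decidable, and it is obtained precisely when no announcement can let one agent know exactly what another agent knows. None of the others is recursively enumerable.
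\end{abstract}

\section{Introduction}

Arbitrary public announcement logic ($APAL$) was proposed in \cite{b08}. It adds to public announcement logic \cite{plaza} a modality $\Box$, for `after every announcement'. Balbiani and van Ditmarsch \cite{bvd} gave a short completeness proof for an axiomatization in which $\Box$ is introduced by a rule with infinitely many premises. Both papers state that this axiomatization is equivalent to a finitary one, in which a fresh atom plays the part of the arbitrary announcement. Kuijer \cite{kuijer} found that the fresh atom rule is unsound, because an announcement may erase the difference between two worlds (see also \cite{bov}). Moreover, $APAL$ is undecidable \cite{fvd}. Galimullin and Kuijer \cite{gk} showed that its extension with common knowledge has no finitary axiomatization, and they list the question for $APAL$ itself as open.

Better behaved logics have been obtained by changing the semantics: by giving models a memory \cite{bov}, or by quantifying over refinements \cite{rml,hfd} or over action models \cite{hales}. One may instead keep the semantics and assume something about the models. This is suggested in \cite{avdf}, and it is done in \cite{cs} for models described by programs. We determine which assumptions succeed, among all those that survive the addition of finitely many independent facts.

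Call a nonempty class of models {\em extensible} if it is closed under products with finite models. Call a model {\em secretive} if no announcement leads to a situation in which one agent knows exactly what another agent knows. Our result (Theorem~\ref{main}) is as follows. {\em Let there be finitely many agents, at least two, and infinitely many atoms, and let $\cl$ be an extensible class. If all models in $\cl$ are secretive, then the logic of $\cl$ is axiomatized by one fixed finitary system $APAL^*$, it is decidable, it is closed under the fresh atom rule, and $\Box$ can be eliminated. Otherwise, the logic of $\cl$ is not recursively enumerable, it is not closed under the fresh atom rule, and $\Box$ cannot be eliminated.}

For example, suppose that certain groups of agents each observe their own infinite sequence of independent coin tosses. Then the logic is decidable if, for any two agents $a$ and $b$, some group contains $a$ but not $b$. In every other case it has no finitary axiomatization. The class of all models is one of the classes on the negative side.

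The system $APAL^*$ turns out to axiomatize the refinement quantifier on $S5$ models. That this quantifier can be eliminated is due to Hales, French and Davies \cite{hfd}, and our Lemma~\ref{realization} is in the spirit of the action model synthesis of \cite{hales}. Here, however, the update has to be a public announcement. On the negative side we borrow from \cite{fvd} the use of $\Box$ to say that two worlds are modally equivalent, and from \cite{kuijer} the loss of distinctions under announcements. The constructions in \cite{fvd,gk} test modal equivalence all over a grid. We can rely on a single world at which secrecy fails, so we encode a computation by four tests that are all made at that world, after four different announcements.

\section{Syntax}

Throughout, $Atm$ is a countably infinite set of atoms with a fixed enumeration, and $Agt$ is a finite set of at least two agents.

\begin{definition}[Language]
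Formulas $\phi$ and necessity forms $\xi(\sharp)$ are given by the following grammars, where $p\in Atm$ and $a\in Agt$:
\begin{itemize}
\item $\phi::=p\mid\bot\mid\neg\phi\mid(\phi\vee\phi)\mid K_a\phi\mid[\phi]\phi\mid\Box\phi$,
\item $\xi(\sharp)::=\sharp\mid\phi\imp\xi(\sharp)\mid K_a\xi(\sharp)\mid[\phi]\xi(\sharp)$.
\end{itemize}
\end{definition}
The duals of $K_a$, $[\phi]$ and $\Box$ are written $\hK_a$, $\langle\phi\rangle$ and $\Diamond$. A formula is {\em epistemic} if it contains no announcement and no $\Box$. It is {\em over} $P$ if its atoms belong to $P$. The {\em modal depth} of an epistemic formula is the largest number of nested operators $K_a$ in it.

\section{Semantics}

Models and truth are those of \cite{b08,bvd}.

\begin{definition}[Model, truth]
A {\em model over} $P\subseteq Atm$ is a triple $\m=(W,R,V)$ with $W$ nonempty, $R_a$ an equivalence relation on $W$ for each agent $a$, and $V(p)\subseteq W$ for each $p\in P$. When $P$ is not mentioned, it is $Atm$. Atoms and Boolean connectives have their usual meaning, and
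\[\begin{array}{lcl}
\m,w\models K_a\phi&\text{iff}&\m,v\models\phi\text{ whenever }wR_av,\\
\m,w\models[\psi]\phi&\text{iff}&\m,w\models\psi\text{ implies }\m^\psi,w\models\phi,\\
\m,w\models\Box\phi&\text{iff}&\m,w\models[\psi]\phi\text{ for all epistemic }\psi.
\end{array}\]
Here $\m^\psi$ is the restriction of $\m$ to the set $\|\psi\|$ of worlds where $\psi$ is true. The {\em logic} $Log(\cl)$ of a class $\cl$ is the set of formulas true at all worlds of all models in $\cl$.
\end{definition}
The equivalence classes of $R_a$ are called $a$-classes. If $\theta$ is epistemic, we call $\|\theta\|$ a {\em definable set} and, if this set is nonempty, we call $\m^\theta$ a {\em definable restriction}.

We use some standard facts \cite{fhmv,plaza}. Epistemic formulas are invariant under bisimulation. Their validity is decidable and is axiomatized by multi-agent $S5$, and an invalid one fails in a finite model. If $\theta$ and $\chi$ are epistemic, then $[\theta]\chi$ is equivalent to an epistemic formula. Hence a set definable in a definable restriction of $\m$ is definable in $\m$.

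\begin{definition}[Secretive model]
Write $w\equiv_a v$ if the worlds $w$ and $v$ satisfy the same formulas $K_a\chi$ with $\chi$ epistemic. For distinct agents $a,b$, a world $w$ is {\em $(a,b)$-transparent} if $wR_bv$ implies $w\equiv_av$. A model is {\em secretive} if none of its definable restrictions has an $(a,b)$-transparent world, for any distinct $a,b$.
\end{definition}
So $w$ is $(a,b)$-transparent if, for each epistemic $\chi$, agent $b$ knows at $w$ whether $a$ knows $\chi$. Note that $wR_av$ implies $w\equiv_av$.

\begin{lemma}\label{restriction}
Let $\theta$ be an epistemic formula true at the worlds $w$ and $v$ of $\m$.
\begin{enumerate}
\item If $w\equiv_av$ in $\m$, then $w\equiv_av$ in $\m^\theta$.
\item If $\m$ is secretive, then so is $\m^\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
A world of $\m^\theta$ satisfies $K_a\chi$ iff it satisfies $K_a[\theta]\chi$ in $\m$. This gives the first item. For the second, a definable restriction of $\m^\theta$ is a definable restriction of $\m$.
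\end{proof}

The next operation places two independent situations side by side. It is the composition of \cite{esw} for disjoint vocabularies.

\begin{definition}[Extensible class]
Let $P\subseteq Atm$ be finite and let $q\mapsto q_P$ be the increasing bijection from $Atm$ to $Atm\setminus P$. We write $\theta_P$ for the result of applying it to the atoms of a formula $\theta$. For a model $\m$ over $P$ and a model $\n$, the {\em product} $\m\times\n$ is the following model:
\begin{itemize}
\item its worlds are the pairs $(w,u)$ with $w$ in $\m$ and $u$ in $\n$,
\item $(w,u)R_a(w',u')$ iff $wR_aw'$ and $uR_au'$,
\item $p\in P$ is true at $(w,u)$ iff it is true at $w$, and $q_P$ is true at $(w,u)$ iff $q$ is true at $u$.
\end{itemize}
If $\m$ is finite, $\m\times\n$ is a {\em finite extension} of $\n$. A class of models is {\em extensible} if it is nonempty and contains, up to isomorphism, all finite extensions of its members.
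\end{definition}
The class of all models and the class of finite models are extensible. So is the class of all finite extensions of any one model $\n$, since a finite extension of a finite extension of $\n$ is isomorphic to a finite extension of $\n$.

\begin{lemma}\label{product}
Let $\m$ be a model over a finite set $P$ and let $\n$ be a model.
\begin{enumerate}
\item An epistemic $\chi$ over $P$ is true at $(w,u)$ iff it is true at $w$. For epistemic $\theta$, the formula $\theta_P$ is true at $(w,u)$ iff $\theta$ is true at $u$. Hence $(\m\times\n)^\chi=\m^\chi\times\n$ and $(\m\times\n)^{\theta_P}=\m\times\n^\theta$.
\item If $w$ and $u$ are $(a,b)$-transparent, then so is $(w,u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
As the relations are reflexive, each projection is a bisimulation for the atoms of its factor. This gives the first item.

Consider the finite unions of sets $\|\alpha\|\times\|\beta\|$, where $\alpha$ and $\beta$ are epistemic formulas evaluated in $\m$ and in $\n$. They include the truth sets of the atoms and they are closed under Boolean operations. The operator $\hK_a$ distributes over unions and takes $\|\alpha\|\times\|\beta\|$ to $\|\hK_a\alpha\|\times\|\hK_a\beta\|$. By induction, every definable set of the product is such a union, and the truth set of an epistemic formula $\hK_a\chi$ is a finite union of sets $\|\hK_a\alpha\|\times\|\hK_a\beta\|$. Therefore $w\equiv_aw'$ and $u\equiv_au'$ imply $(w,u)\equiv_a(w',u')$. The second item follows.
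\end{proof}

\section{Axiomatization}

An axiomatization is {\em finitary} if its rules have finitely many premises and its axioms and rule instances form decidable sets. Its theorems are then recursively enumerable. Our two new axioms refer to finite trees.

\begin{definition}[Tree]
Let $P\subseteq Atm$ be finite. A {\em tree over} $P$ is a finite rooted tree $T$ whose nodes carry valuations of $P$ and whose edges are labelled by agents, in such a way that the edge entering a node and an edge leaving it never have the same label. We view $T$ as a model over $P$, in which $R_a$ is the equivalence relation generated by the $a$-edges. Let $\pi_t$ be the conjunction of the literals over $P$ true at the node $t$, and let
\[\delta_t=\pi_t\wedge\bigwedge\{\hK_a\delta_s: a\in Agt,\ s\text{ is an $a$-child of }t\}.\]
We write $\delta_T$ for the formula of the root.
\end{definition}
An $a$-class of $T$ consists of a node not entered by an $a$-edge together with its $a$-children. A {\em homomorphism} from $T$ to a model is a map that preserves the relations and the valuation of $P$. By induction on the tree, $\m,w\models\delta_T$ iff some homomorphism from $T$ to $\m$ sends the root to $w$.

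\begin{definition}[Axiomatization $APAL^*$]
The axioms are:
\[\begin{array}{ll@{\qquad}ll}
(A0)&\text{propositional tautologies}&(A7)&[\phi]p\eq(\phi\imp p)\\
(A1)&K_a(\phi\imp\psi)\imp(K_a\phi\imp K_a\psi)&(A8)&[\phi]\bot\eq\neg\phi\\
(A2)&[\phi](\psi\imp\chi)\imp([\phi]\psi\imp[\phi]\chi)&(A9)&[\phi]\neg\psi\eq(\phi\imp\neg[\phi]\psi)\\
(A3)&\Box(\phi\imp\psi)\imp(\Box\phi\imp\Box\psi)&(A10)&[\phi](\psi\vee\chi)\eq[\phi]\psi\vee[\phi]\chi\\
(A4)&K_a\phi\imp\phi&(A11)&[\phi]K_a\psi\eq(\phi\imp K_a[\phi]\psi)\\
(A5)&K_a\phi\imp K_aK_a\phi&(A12)&[\phi][\psi]\chi\eq[\langle\phi\rangle\psi]\chi\\
(A6)&\phi\imp K_a\hK_a\phi&(A13)&\Box\phi\imp[\psi]\phi\text{, for epistemic }\psi
\end{array}\]
and, for every tree $T$ over a finite set $P$,
\begin{description}
\item[$(A14)$] $\Diamond\delta_T\imp\delta_T$,
\item[$(A15)$] $\delta_T\imp\Diamond\phi$, for every epistemic $\phi$ over $P$ that is true at the root of $T$.
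\end{description}
The rules are modus ponens $(R0)$ and the rules $(R1)$, $(R2)$, $(R3)$ that infer $K_a\phi$, $[\psi]\phi$, $\Box\phi$ from $\phi$. The set of derivable formulas is $APAL^*$.
\end{definition}
This axiomatization is finitary. The one proved complete for the class of all models in \cite{bvd} consists of $(A0)$--$(A13)$, $(R0)$--$(R3)$, and the rule $(R4)$ below. The rule $(R5)$ is the fresh atom rule of \cite{b08}.
\begin{description}
\item[$(R4)$] From $\xi([\psi]\phi)$ for all epistemic $\psi$, infer $\xi(\Box\phi)$.
\item[$(R5)$] From $\xi([p]\phi)$, where $p$ does not occur in $\xi(\Box\phi)$, infer $\xi(\Box\phi)$.
\end{description}

\begin{lemma}\label{selection}
From an epistemic formula $\phi$ one can compute a finite set ${\mathcal T}(\phi)$ of trees over the atoms of $\phi$, each satisfying $\phi$ at its root, such that $\phi\imp\bigvee_{T\in{\mathcal T}(\phi)}\delta_T$ is valid.
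\end{lemma}
\begin{proof}
Let $\phi$ have modal depth $d$ and $n$ subformulas. Let ${\mathcal T}(\phi)$ contain, up to isomorphism, the trees of height at most $d$ that satisfy $\phi$ at the root and in which each node has at most $n$ children for each agent.

Suppose $\m,w\models\phi$. For each agent $a$ and each $a$-class $C$, choose a set $S(a,C)\subseteq C$ of at most $n$ worlds that contains a world refuting $\psi$ for every subformula $K_a\psi$ of $\phi$ false on $C$. Build a tree $T$ and a homomorphism $h$ as follows. The root is sent to $w$. If a node $t$ has depth less than $d$ and is not entered by an $a$-edge, and $C$ is the $a$-class of $h(t)$, give $t$ one $a$-child for each member of $S(a,C)$ and send it to that member. Each node has the valuation of its image.

We claim that a subformula has the same value at $t$ and at $h(t)$ whenever its modal depth and the depth of $t$ add up to at most $d$. The only nontrivial case of the induction is $K_a\psi$. There, the members of the $a$-class of $t$ lie at most one level below $t$. Their images lie in the $a$-class $C$ of $h(t)$ and include $S(a,C)$. The induction hypothesis for $\psi$ now gives the claim. Hence $T\in{\mathcal T}(\phi)$ and $\m,w\models\delta_T$.
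\end{proof}

\begin{definition}[Translation]
For epistemic $\chi$, let $r(\psi,\chi)$ be the result of pushing the displayed announcement in $[\psi]\chi$ through $\chi$ by $(A7)$--$(A11)$. It is built from $\psi$ and the atoms of $\chi$ by Boolean connectives and the operators $K_a$. The translation $\phi\mapsto\phi^*$ fixes atoms and $\bot$, commutes with $\neg$, $\vee$ and $K_a$, and satisfies
\[([\psi]\chi)^*=r(\psi^*,\chi^*),\qquad(\Box\psi)^*=\neg\bigvee_{T\in{\mathcal T}(\neg\psi^*)}\delta_T.\]
\end{definition}
The formula $\phi^*$ is epistemic, is computable from $\phi$, and contains only atoms of $\phi$.

\begin{lemma}\label{provable}
For all formulas $\phi$, we have $\phi\eq\phi^*\in APAL^*$.
\end{lemma}
\begin{proof}
The operators $K_a$, $[\psi]$ and $\Box$ are normal in $APAL^*$, so provably equivalent formulas can be exchanged in their scope. We use induction on $\phi$. Two cases need an argument.

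\case{Case $\phi=[\psi]\chi$.} The formula is provably equivalent, in turn, to $[\psi]\chi^*$, to $r(\psi,\chi^*)$, and to $r(\psi^*,\chi^*)$.

\case{Case $\phi=\Box\psi$.} Let $T$ range over ${\mathcal T}(\neg\psi^*)$. By Lemma~\ref{selection} and the completeness of $S5$, we can derive $\neg\psi^*\imp\bigvee_T\delta_T$. By normality and $(A14)$ we get $\Diamond\neg\psi^*\imp\bigvee_T\delta_T$. The converse implication follows from $(A15)$. Finally, $\Box\psi$ is provably equivalent to $\neg\Diamond\neg\psi^*$.
\end{proof}

\section{Completeness}

The work in this section is to show that $(A15)$ is sound on secretive models. We first move a homomorphic image of a tree into a position where formulas can tell its classes apart. We then cut the tree out by one announcement.

\begin{lemma}\label{avoidance}
Let $\m$ be secretive, let $B$ be a $b$-class, and let $D$ be a definable set that meets $B$. For all worlds $u_1,\ldots,u_n$ there is $v\in D\cap B$ such that $v\not\equiv_au_i$ for all $i$ and all $a\neq b$.
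\end{lemma}
\begin{proof}
Fix $i$ and $a\neq b$, and take $w\in D\cap B$. In the restriction to $D$, the world $w$ is not $(a,b)$-transparent. By Lemma~\ref{restriction}, there is $w'\in D\cap B$ with $w\not\equiv_aw'$ in $\m$. Hence some epistemic formula $\kappa$ of the form $K_a\chi$ or $\neg K_a\chi$ is false at $u_i$ and true at one of $w,w'$. The definable set $D\cap\|\kappa\|$ meets $B$ and contains no $v$ with $v\equiv_au_i$. Replace $D$ by this set, and repeat for each of the finitely many pairs $(i,a)$.
\end{proof}

\begin{lemma}[Realization Lemma]\label{realization}
Axiom $(A15)$ is valid on secretive models.
\end{lemma}
\begin{proof}
Let $\m$ be secretive and $\m,w\models\delta_T$, where $T$ is a tree over $P$. We construct a homomorphism $g$ from $T$ to $\m$ that sends the root to $w$, such that $g(t)$ satisfies $\delta_t$ for all $t$, and such that for all nodes $s,t$ and agents $a$,
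\begin{equation}\label{apart}
g(s)\equiv_ag(t)\text{ implies }sR_at.
\end{equation}
Treat the nodes one at a time, parents before children. Let $t$ be a $b$-child of $t'$. As $g(t')$ satisfies $\delta_{t'}$, the set $\|\delta_t\|$ meets the $b$-class of $g(t')$. By Lemma~\ref{avoidance}, we can choose $g(t)$ in the intersection so that $g(s)\not\equiv_ag(t)$ for all earlier nodes $s$ and all $a\neq b$. If $g(s)\equiv_bg(t)$ for an earlier $s$, then $g(s)\equiv_bg(t')$, so $sR_bt'$, and so $sR_bt$. Thus (\ref{apart}) is maintained.

By (\ref{apart}), for each agent $a$ there are finitely many epistemic formulas $K_a\chi$ that separate $g(s)$ from $g(t)$ whenever $s$ and $t$ are in different $a$-classes. Let $\kappa_{a,t}$ be the conjunction of those that are true at $g(t)$ and of the negations of the others. Put $\eta_t=\pi_t\wedge\bigwedge_a\kappa_{a,t}$. Since $\kappa_{a,t}$ is constant on the $a$-classes of $\m$,
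\begin{equation}\label{forth}
\text{if }\m,v\models\eta_s,\ \ \m,v'\models\eta_t\text{ and }vR_av',\text{ then }sR_at.
\end{equation}
Call a homomorphism $h$ from $T$ to $\m$ {\em good} if $h(s)$ satisfies $\eta_s$ for all $s$. In particular, $g$ is good. Let $D_t=\{h(t):h\text{ is good}\}$. This set is definable: take $t$ as the root of the underlying edge-labelled tree, and repeat the definition of $\delta_T$ with $\eta_s$ in place of $\pi_s$. As the relations are symmetric, the resulting formula defines $D_t$.

Let $\theta$ be an epistemic formula that defines $\bigcup_tD_t$. The relation $\{(v,t):v\in D_t\}$ is a bisimulation, for the atoms in $P$, between $\m^\theta$ and $T$. Indeed, related worlds agree on $P$. A step in $\m^\theta$ is matched in $T$ by (\ref{forth}). If $v=h(s)$ with $h$ good and $sR_at$, then $vR_ah(t)$ and $h(t)\in D_t$. This bisimulation links $w$ to the root. Hence $\m,w\models\langle\theta\rangle\phi$ for every epistemic $\phi$ over $P$ that is true at the root.
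\end{proof}

\begin{lemma}[Elimination Lemma]\label{elimination}
For all formulas $\phi$, the formula $\phi\eq\phi^*$ is valid on secretive models.
\end{lemma}
\begin{proof}
Note that $(A14)$ is valid on all models, because a homomorphism into a restriction of $\m$ is a homomorphism into $\m$. We use induction on $\phi$, for all secretive $\m$ at once. Again two cases need an argument.

\case{Case $\phi=[\psi]\chi$.} By induction, $\|\psi\|=\|\psi^*\|$. If this set is nonempty, then $\m^\psi$ is secretive by Lemma~\ref{restriction}, so $\chi$ and $\chi^*$ agree in it. In any case $\phi$ agrees in $\m$ with $[\psi^*]\chi^*$, and hence with $\phi^*$.

\case{Case $\phi=\Box\psi$.} By induction, $\psi$ and $\psi^*$ agree in all definable restrictions of $\m$. So $\neg\phi$ agrees with $\Diamond\neg\psi^*$. By Lemma~\ref{selection} and $(A14)$, the latter implies $\bigvee_{T\in{\mathcal T}(\neg\psi^*)}\delta_T$. The converse holds by Lemma~\ref{realization}.
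\end{proof}

\begin{proposition}\label{complete}
Let $\cl$ be an extensible class of secretive models. For all formulas $\phi$, the following are equivalent:
\begin{enumerate}
\item $\phi\in APAL^*$,
\item $\phi$ is valid on all secretive models,
\item $\phi\in Log(\cl)$,
\item $\phi^*$ is valid on all models.
\end{enumerate}
\end{proposition}
\begin{proof}
Axioms $(A0)$--$(A14)$ are valid on all models, and $(A15)$ is valid on secretive models. By Lemmas~\ref{elimination} and~\ref{restriction}, announcing any formula in a secretive model gives a secretive model. So $(R0)$--$(R3)$ preserve validity on secretive models, and 1 implies 2. Clearly, 2 implies 3.

If 4 fails, then $\phi^*$ fails in a finite model $\m$ over the atoms of $\phi$. Take $\n\in\cl$. By Lemma~\ref{product}, $\phi^*$ fails in $\m\times\n$. This model is in $\cl$, so it is secretive, and $\phi$ fails in it by Lemma~\ref{elimination}. Thus 3 implies 4. Finally, 4 implies 1 by Lemma~\ref{provable} and the completeness of $S5$.
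\end{proof}

\begin{lemma}\label{fresh}
Rule $(R5)$ preserves validity on the class of all secretive models.
\end{lemma}
\begin{proof}
Suppose that $\xi(\Box\phi)$ is false at $w$ in a secretive model $\m$. Let $Q$ be the set of atoms of this formula and let $p\notin Q$. Unfolding the truth conditions along $\xi$, we reach a restriction $\m_1$ of $\m$, a world $v$, and an epistemic $\psi$ such that $\m_1,v\not\models[\psi]\phi$. By Lemmas~\ref{elimination} and~\ref{restriction}, all restrictions met on the way are definable. So the truth set $D$ of $\psi$ in $\m_1$ is definable in $\m$.

Obtain $\m'$ from $\m$ by renaming the atoms along a bijection from $Atm$ to $Atm\setminus\{p\}$ that fixes each member of $Q$, and by making $p$ true exactly on $D$. The two models have the same definable sets. Moreover, if two worlds are not $\equiv_a$-related in a restriction of $\m$, the same holds in the corresponding restriction of $\m'$. Hence $\m'$ is secretive. By Lemma~\ref{elimination}, formulas over $Q$ have the same truth sets in corresponding definable restrictions of $\m$ and $\m'$. The same unfolding therefore shows that $\xi([p]\phi)$ is false at $w$ in $\m'$.
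\end{proof}

\section{Non-axiomatizability}

In this section $a$ and $b$ are fixed distinct agents, and `transparent' means `$(a,b)$-transparent'. We reserve two atoms $e$ and $o$. Our test for transparency is the formula
\[\tau=\Box K_b\hK_ao.\]

\begin{lemma}\label{test}
Let $\m,w\models o$.
\begin{enumerate}
\item If $w$ is transparent, then $\m,w\models\tau$.
\item Suppose that $wR_bv$, that $o$ is false at $v$, and that $w\not\equiv_av$. Then some epistemic announcement keeps $w$ and $v$ and deletes all $o$-worlds in the $a$-class of $v$. Hence $\m,w\not\models\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, let $\psi$ be epistemic and true at $w$. Then $\hK_a(\psi\wedge o)$ is true at $w$, and hence throughout the $b$-class of $w$. So $\m^\psi,w\models K_b\hK_ao$. For the second, take an epistemic $\kappa$ of the form $K_a\chi$ or $\neg K_a\chi$ that is true at $w$ and false at $v$, and announce $\kappa\vee\neg o$.
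\end{proof}

\begin{definition}[Model of a graph]
Let $P$ be a finite set of atoms containing $e$ and $o$. A {\em graph} $G$ is a finite directed graph in which each node has a set of {\em labels} from $P\setminus\{e,o\}$. The model $\m(G)$ over $P$ has the following worlds, each of which is located at a node:
\begin{itemize}
\item for each arc $(x,y)$, its {\em origin}, located at $x$, where just $e$ and $o$ are true,
\item for each arc $(x,y)$, its {\em target}, located at $y$, where just $e$ is true,
\item for each node $x$ and each label $\lambda$ of $x$, a world located at $x$ where just $\lambda$ is true.
\end{itemize}
Two worlds are $R_a$-related iff they are located at the same node. The origin and the target of an arc form a $b$-class. All other $b$-classes, and all classes of the other agents, are singletons.
\end{definition}
For an atom $\lambda$, put $\overline{\lambda}=\hK_a(\neg e\wedge\lambda)$. In $\m(G)$ this says that the current node has the label $\lambda$. A {\em two-way bisimulation} on $G$ is a symmetric relation between nodes with the same labels that is a bisimulation both for the arcs and for their converses.

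\begin{lemma}\label{graph}
Let $u$ be a transparent world of a model $\n$, and let $w$ and $v$ be the origin and the target of an arc $(x,y)$ of a graph $G$.
\begin{enumerate}
\item If a two-way bisimulation links $x$ to $y$, then $\m(G)\times\n,(w,u)\models\tau$.
\item Suppose that, for some $d$ and $\lambda$, exactly one of $x,y$ has a directed walk of length $d$ to a node with the label $\lambda$. Then $(w,u)\not\equiv_a(v,u)$ and $\m(G)\times\n,(w,u)\not\models\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, link two label worlds if they have the same label and are located at linked nodes. Link two origins, or two targets, if their arcs start at linked nodes and end at linked nodes. This is a bisimulation on $\m(G)$. It links each world at $x$ to a world at $y$ and conversely. So $w\equiv_av$, that is, $w$ is transparent. Now apply Lemmas~\ref{product} and~\ref{test}.

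For the second item, put $X\psi=\hK_a(o\wedge\hK_b(\neg o\wedge\psi))$. The formula $X^d\overline{\lambda}$ begins with $\hK_a$ and is true at exactly one of $w,v$. Again apply Lemmas~\ref{product} and~\ref{test}.
\end{proof}

We present Turing machines as cellular automata, in the usual way \cite{smith}. From a deterministic machine $Z$ one can compute a finite alphabet $\Sigma$, four distinct letters $\mathsf{l},\mathsf{s},\mathsf{r},\mathsf{h}\in\Sigma$, and a map $f:\Sigma^3\imp\Sigma$ with the two properties below. A {\em configuration} is a map $\gamma:\mathbb{Z}\imp\Sigma$. Its {\em window} at $n$ is the word $\gamma(n-1)\gamma(n)\gamma(n+1)$, and $F(\gamma)(n)$ is the value of $f$ on that window. The configuration $\iota$ is $\cdots\mathsf{lll\,s\,rrr}\cdots$, with $\mathsf{s}$ at $0$.
\begin{itemize}
\item $f(\mathsf{lll})=\mathsf{l}$, $f(\mathsf{rrr})=\mathsf{r}$, and $f(t)=\mathsf{h}$ whenever the middle letter of $t$ is $\mathsf{h}$.
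\item $Z$ halts on the empty tape iff $\mathsf{h}$ occurs in $F^m(\iota)$ for some $m$.
\end{itemize}
Here $\mathsf{l}$ and $\mathsf{r}$ are two copies of the blank, $\mathsf{s}$ is a blank scanned in the initial state (which we take to be non-halting), and $\mathsf{h}$ is a cell scanned in the halting state. Let $I=\{\mathsf{lll},\mathsf{lls},\mathsf{lsr},\mathsf{srr},\mathsf{rrr}\}$. A configuration with all its windows in $I$ is a shift of $\iota$, or is constantly $\mathsf{l}$, or is constantly $\mathsf{r}$.

\begin{definition}[Tiles]
A {\em tile} is a pair $\sigma=(t,k)$ with {\em content} $t\in\Sigma^3\cup\{\star\}$ and {\em sign} $k\in\{0,1\}$. It is {\em halting} if $t$ is a word with middle letter $\mathsf{h}$. The relation $H$ consists of the following pairs of tiles, for $k\in\{0,1\}$:
\begin{itemize}
\item $(\star,k)\,H\,(\star,1-k)$,
\item $(\star,k)\,H\,(t,k)$, if $t\in I$,
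\item $(t,k)\,H\,(t',k)$, if $t,t'\in\Sigma^3$ and the middle letter of $t'$ is $f(t)$.
\end{itemize}
For $t\in\Sigma^3$, let $t^-$ consist of its first two letters and $t^+$ of its last two. Let $\star^-=\star^+=\star$. Take distinct atoms $p_\sigma$ for the tiles $\sigma$, and $q_{j,z}$ for $j\in\{0,1\}$ and $z\in\Sigma^2\cup\{\star\}$, all different from $e$ and $o$. Let $L$ be the set of these atoms. The {\em labels} of a tile are
\[\ell(t,k)=\{p_{(t,k)},\ q_{k,t^+},\ q_{1-k,t^-}\}.\]
For $j\in\{0,1\}$, let $L_j$ be the set of atoms $q_{j,z}$. Let $L_2$ be the set of atoms $p_\sigma$ with $\sigma$ halting.
\end{definition}
Each tile has exactly one label in $L_0$ and exactly one in $L_1$.

\begin{definition}[The formula of a machine]
With $\sigma,\sigma'$ ranging over tiles, $c$ over agents, and $j\in\{0,1,2\}$, let
\[\begin{array}{lcl}
\nu_\sigma&=&\displaystyle\bigwedge_{\lambda\in\ell(\sigma)}\overline{\lambda}\ \wedge\bigwedge_{\lambda\in L\setminus\ell(\sigma)}\neg\overline{\lambda},\\[4ex]
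\arc&=&\displaystyle\Big(\bigvee_{\sigma H\sigma'}K_b\big(e\wedge(o\imp\nu_\sigma)\wedge(\neg o\imp\nu_{\sigma'})\big)\Big)\ \wedge\ \bigwedge_{c\neq b}\bigvee_\sigma K_c\nu_\sigma,\\[4ex]
\chi_j&=&\arc\vee(\neg e\wedge\bigvee L_j),\\[1.5ex]
\Phi_Z&=&\arc\wedge o\wedge\nu_{(\star,0)}\wedge\hK_b(\arc\wedge\neg o\wedge\nu_{(\star,1)})\\[0.5ex]
&&{}\wedge[\chi_0]\tau\wedge[\chi_1]\tau\wedge[\arc]\tau\wedge[\chi_2]\neg\tau.
\end{array}\]
\end{definition}
In the intended model, the histories of the even tape cells hang from one node and those of the odd cells from another. The first two tests say that each history fits to some history of the other parity on either side. The last two say that a halting tile can be reached.

\begin{lemma}\label{halts}
Let $u$ be a transparent world of a model $\n$. If $Z$ halts on the empty tape, then $\Phi_Z$ is true at a world $(w,u)$ of some finite extension of $\n$.
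\end{lemma}
\begin{proof}
Let $\mathsf{h}$ occur in $F^m(\iota)$, and let $t_{n,i}$ be the window of $F^i(\iota)$ at $n$. The {\em history} of $n\in\mathbb{Z}$ is the sequence of tiles $(t_{n,0},k),\ldots,(t_{n,m},k)$ with $k=n\bmod 2$. There are finitely many distinct histories.

The graph $G$ has two nodes $x_0$ and $x_1$, with the tiles $(\star,0)$ and $(\star,1)$, and with an arc in each direction between them. For each distinct history, of sign $k$ say, it has a directed chain of $m+1$ further nodes that carry the tiles of this history, and an arc from $x_k$ to the first of them. A node with the tile $\sigma$ has the labels $\ell(\sigma)$. Let $P=L\cup\{e,o\}$ and let $w$ be the origin of $(x_0,x_1)$.

All arcs of $G$ respect $H$, so $\arc$ and $e$ have the same truth set in $\m(G)$. By Lemma~\ref{product}, the first four conjuncts of $\Phi_Z$ are true at $(w,u)$ in $\m(G)\times\n$. By the same lemma, announcing $\chi_j$ amounts to erasing from $G$ the labels outside $L_j$, and announcing $\arc$ amounts to erasing all labels.

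Let $j\in\{0,1\}$. We have $t_{n,i}^+=t_{n+1,i}^-$ for all $n$ and $i$. So the history of $n$ has the same sequence of $L_j$-labels as the history of $n+1$ if $n\bmod2=j$, and as the history of $n-1$ otherwise. Thus every chain at $x_k$ has a counterpart at $x_{1-k}$ with the same $L_j$-labels. Link $x_0$ and $x_1$ to themselves and to each other, and link nodes at the same position in chains with the same $L_j$-labels. This is a two-way bisimulation once the labels outside $L_j$ are erased, and also once all labels are erased. By Lemma~\ref{graph}, the formulas $[\chi_0]\tau$, $[\chi_1]\tau$ and $[\arc]\tau$ are true at $(w,u)$.

Some halting tile $\sigma$ occurs in $G$. Let $k$ be its sign, and let $d$ be the least length of a directed walk from $x_k$ to a node with the label $p_\sigma$. Every directed walk from $x_{1-k}$ to such a node passes through $x_k$, so it is longer than $d$. As $p_\sigma\in L_2$, Lemma~\ref{graph} shows that $[\chi_2]\neg\tau$ is true at $(w,u)$.
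\end{proof}

For the converse we have no control over the shape of the model. We extract one path from it, which may go back and forth, and we use the tests to make copies of that path.

\begin{lemma}[Halting Lemma]\label{converse}
If $\Phi_Z$ is true at some world of some model, then $Z$ halts on the empty tape.
\end{lemma}
\begin{proof}
Let $\m,w_0\models\Phi_Z$, and take $w_1$ with $w_0R_bw_1$ and $\m,w_1\models\arc\wedge\neg o\wedge\nu_{(\star,1)}$. Call a world {\em regular} if it satisfies $\arc$ in $\m$. The formulas $\nu_\sigma$ exclude one another, so a regular world satisfies exactly one of them in $\m$. We call that $\sigma$ its tile.

A step $vR_cv'$ between regular worlds is {\em forward} if $c=b$ and $o$ is true at $v$ but not at $v'$. It is {\em backward} if $c=b$ and $o$ is true at $v'$ but not at $v$. Otherwise it is {\em idle}. Let $\sigma,\sigma'$ be the tiles of $v,v'$. By the definition of $\arc$,
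\begin{equation}\label{steps}
\sigma H\sigma'\text{ for a forward step,}\quad\sigma'H\sigma\text{ for a backward step,}\quad\sigma=\sigma'\text{ for an idle step.}
\end{equation}

\case{A path to a halting tile.}
The value of $\tau$ at a world is determined by the epistemic formulas true there, and hence by the connected component of that world. At $w_0$, the formula $\tau$ is true in $\m^{\arc}$ and false in $\m^{\chi_2}$. So the component of $w_0$ in $\m^{\chi_2}$ contains a world that is not regular. Following a path up to the first such world, we find
\[w_0=v_0\ R_{c_1}\ v_1\ \cdots\ R_{c_m}\ v_m\ R_c\ v,\]
where $v_0,\ldots,v_m$ are regular and $v$ satisfies $\neg e\wedge p_\sigma$ for some halting $\sigma$. As $v_m$ satisfies $K_be$, we have $c\neq b$. Hence $v$ satisfies $\nu_{\sigma'}$, where $\sigma'$ is the tile of $v_m$. It also satisfies $\overline{p_\sigma}$, so $\sigma'=\sigma$. Thus the tile of $v_m$ is halting.

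\case{Copies of the path.}
For $k\in\{0,1\}$, a {\em $k$-copy} is a sequence $u_0,\ldots,u_m$ of regular worlds such that $w_kR_au_0$, such that $u_{i-1}R_{c_i}u_i$ for $1\leq i\leq m$, and such that $u_i$ and $v_i$ agree on $o$ for all $i$. The path $v_0,\ldots,v_m$ is a $0$-copy. A $k$-copy starts with the tile $(\star,k)$. Whether the $i$-th step is forward, backward or idle does not depend on the copy.

We claim that for every $k$-copy and each $j\in\{0,1\}$, there is a $(1-k)$-copy whose tiles have the same sequence of $L_j$-labels. Let $\lambda_i$ be the $L_j$-label of the tile of $u_i$. Let $\alpha_i$ be the conjunction of $e$, of $\overline{\lambda_i}$, and of whichever of $o,\neg o$ is true at $v_i$. In $\m^{\chi_j}$, the atom $e$ is true exactly at the regular worlds, and $\overline{\lambda}$ has the same value as in $\m$ for all $\lambda\in L_j$. So the formula
\[\hK_a(\alpha_0\wedge\hK_{c_1}(\alpha_1\wedge\cdots\wedge\hK_{c_m}\alpha_m)\cdots)\]
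is true at $w_k$ in $\m^{\chi_j}$. By $[\chi_j]\tau$ and Lemma~\ref{test}, we have $w_0\equiv_aw_1$ in that model. Hence the formula is also true there at $w_{1-k}$, and its witnesses form the required copy.

Starting from the given path and applying the claim in both directions, we obtain copies $U_n$ for all $n\in\mathbb{Z}$ such that
\begin{itemize}
\item $U_0$ is $v_0,\ldots,v_m$, and $U_n$ is an $(n\bmod2)$-copy,
\item $U_n$ and $U_{n+1}$ have the same sequence of $L_{n\bmod2}$-labels.
\end{itemize}

\case{Configurations.}
Let $t_{n,i}$ be the content of the tile at position $i$ of $U_n$. Both the $L_0$-label and the $L_1$-label of a tile show whether its content is $\star$. So for each $i$, either $t_{n,i}=\star$ for all $n$, or for none. In the first case, call $i$ {\em starred}. By (\ref{steps}), the sign changes along a copy exactly at the non-idle steps between two starred positions. These steps are the same in all copies.

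Position $0$ is starred and position $m$ is not. Let $i_0$ be the last starred position. There is then $d\in\{0,1\}$ such that, for all $n$ and all $i\geq i_0$, the sign at position $i$ of $U_n$ is $(n+d)\bmod2$. Compare the $L_{n\bmod2}$-labels of $U_n$ and $U_{n+1}$ at a position $i>i_0$. We get
\[t_{n,i}^+=t_{n+1,i}^-\ \text{ if }d=0,\qquad\qquad t_{n,i}^-=t_{n+1,i}^+\ \text{ if }d=1.\]
If $d=1$, replace the index $n$ by $-n$, so that the first equation holds in both cases. It says that for each $i>i_0$ there is a configuration $\gamma_i$ whose window at $n$ is $t_{n,i}$, for all $n$.

\case{The computation.}
Call a configuration $\gamma$ {\em terminating} if $\mathsf{h}$ occurs in $F^n(\gamma)$ for some $n\geq0$. Since an $\mathsf{h}$ is never erased, $\gamma$ is terminating iff $F(\gamma)$ is. This makes backward steps harmless, as in Post's argument \cite{post}. Indeed, for $i_0+1<i\leq m$, it follows from (\ref{steps}) that $\gamma_i=F(\gamma_{i-1})$, or $\gamma_{i-1}=F(\gamma_i)$, or $\gamma_i=\gamma_{i-1}$. As $\gamma_m(0)=\mathsf{h}$, all the configurations $\gamma_i$ are terminating.

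The step from $i_0$ to $i_0+1$ leads from the content $\star$ to a word, so it is a forward step. Hence all windows of $\gamma_{i_0+1}$ are in $I$. The configurations that are constantly $\mathsf{l}$ or constantly $\mathsf{r}$ are not terminating. So $\gamma_{i_0+1}$ is a shift of $\iota$. Therefore $\iota$ is terminating, and $Z$ halts.
\end{proof}

\begin{proposition}\label{wild}
Let $\cl$ be an extensible class that contains a model that is not secretive. Then:
\begin{enumerate}
\item $Log(\cl)$ is not recursively enumerable,
\item $Log(\cl)$ is not closed under $(R5)$,
\item some formula is not equivalent on $\cl$ to any epistemic formula.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $\n\in\cl$, an epistemic $\theta$, and distinct agents $a,b$ such that $\n^\theta$ has an $(a,b)$-transparent world $u$.

\case{Item 1.}
If $Z$ halts on the empty tape, then by Lemma~\ref{halts} the formula $\Phi_Z$ is true at a world of some finite extension $\m\times\n^\theta$. By Lemma~\ref{product}, this is a definable restriction of $\m\times\n$, which is in $\cl$. So $\Box\neg\Phi_Z\notin Log(\cl)$. If $Z$ does not halt, then $\Box\neg\Phi_Z$ is valid on all models by Lemma~\ref{converse}. Hence $Z\mapsto\Box\neg\Phi_Z$ reduces the complement of the halting problem to $Log(\cl)$.

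\case{Item 2.}
We adapt the idea of \cite{kuijer}. Let $P=\{e,o,p\}$. For $n\geq2$, let $G_n$ be a directed cycle of $n$ nodes without labels, and let $G'_n$ be the same cycle with the label $p$ at one node. Let $w$ and $v$ be the origin and the target of any arc. By Lemma~\ref{graph},
\begin{equation}\label{cycles}
\m(G_n)\times\n^\theta,(w,u)\models\tau\qquad\text{and}\qquad\m(G'_n)\times\n^\theta,(w,u)\not\models\tau,
\end{equation}
and $(w,u)\not\equiv_a(v,u)$ in the second model.

Announcements of atoms commute. So $[\theta_P]([e]\tau\imp[q][e]K_b\hK_ao)$ is valid on all models, for every atom $q$. With $q$ fresh, $(R5)$ yields
\[[\theta_P]([e]\tau\imp\Box[e]K_b\hK_ao).\]
This is false at $(w,u)$ in $\m(G'_n)\times\n$. Indeed, after $\theta_P$ the formula $[e]\tau$ is true by (\ref{cycles}), because announcing $e$ turns $\m(G'_n)$ into $\m(G_n)$. But the announcement given by Lemma~\ref{test}, followed by $e$, keeps $(w,u)$ and $(v,u)$ and leaves no $o$-world in the $a$-class of $(v,u)$.

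\case{Item 3.}
Let $\chi$ be epistemic, of modal depth $d$. Choose $n$ large and the arc far from the labelled node. Then $\m(G_n)\times\n$ and $\m(G'_n)\times\n$ coincide on the worlds within $d$ steps of $(w,u)$, so they agree on $\chi$ at that world. By (\ref{cycles}) they disagree there on $[\theta_P]\tau$. Hence $[\theta_P]\tau$ is not equivalent to $\chi$ on $\cl$.
\end{proof}

\section{Dichotomy}

The two halves combine as follows.

\begin{theorem}\label{main}
Let $Atm$ be countably infinite, let $Agt$ be finite with at least two members, and let $\cl$ be an extensible class. The following are equivalent:
\begin{enumerate}
\item every model in $\cl$ is secretive,
\item $Log(\cl)=APAL^*$,
\item $Log(\cl)$ has a finitary axiomatization,
\item $Log(\cl)$ is recursively enumerable,
\item $Log(\cl)$ is decidable,
\item $Log(\cl)$ is closed under the fresh atom rule $(R5)$,
\item every formula is equivalent on $\cl$ to an epistemic formula.
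\end{enumerate}
\end{theorem}
\begin{proof}
Assume 1. Proposition~\ref{complete} gives 2, and hence 3 and 4. It also gives 5, since validity of $\phi^*$ is decidable. Together with Lemma~\ref{fresh} it gives 6, and Lemma~\ref{elimination} gives 7. Conversely, each of 2, 3 and 5 implies 4, and each of 4, 6 and 7 implies 1 by Proposition~\ref{wild}.
\end{proof}

A model with one world is not secretive. So all seven conditions fail for the class of all models and for the class of finite models. The next example shows that they can also hold.

Let $\Gamma$ be a nonempty set of groups of agents. Partition $Atm$ into infinite sets $Atm_A$, one for each $A\in\Gamma$, to be thought of as coins observed by the members of $A$. The worlds of the model $\n_\Gamma$ are all valuations of $Atm$. Two of them are $R_a$-related iff they agree on $Atm_A$ for every $A\in\Gamma$ with $a\in A$. Let $\cl_\Gamma$ be the class of finite extensions of $\n_\Gamma$.

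\begin{corollary}\label{coins}
If for all distinct agents $a,b$ some group in $\Gamma$ contains $a$ but not $b$, then $Log(\cl_\Gamma)$ is $APAL^*$ and is decidable. Otherwise, $Log(\cl_\Gamma)$ is not recursively enumerable.
\end{corollary}
\begin{proof}
Suppose that the condition holds. Let an epistemic $\theta$ be true at a world $w$ of a model in $\cl_\Gamma$, and let $a\neq b$. Take a coin $q$ of this model that does not occur in $\theta$ and is observed by $a$ but not by $b$. Flipping $q$ is a permutation of the worlds that preserves all relations and all other atoms. It takes $w$ to a world $v$ that satisfies $\theta$, and $wR_bv$. After the announcement of $\theta$, exactly one of $w,v$ satisfies $K_aq$. So the model is secretive.

If the condition fails for $a,b$, then $R_b\subseteq R_a$ in $\n_\Gamma$, and every world of $\n_\Gamma$ is $(a,b)$-transparent. In both cases, apply Theorem~\ref{main}.
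\end{proof}

The condition holds, for instance, when every agent has private coins. So Proposition~\ref{complete} is not vacuous, and $APAL^*$ is the logic of the secretive models. In particular, it contains $APAL$. By Lemma~\ref{elimination} it also contains $\Box\phi\imp[\psi]\phi$ for {\em all} formulas $\psi$. On secretive models, the quantifier is therefore fully arbitrary in the sense of \cite{fapal}.

Finally, we identify $APAL^*$. A pointed model $(\m',w')$ is a {\em refinement} of $(\m,w)$ if some relation links $w$ to $w'$, preserves all atoms, and matches every step in $\m'$ by a step in $\m$ \cite{rml}. All models are still assumed to have equivalence relations.

\begin{corollary}
$APAL^*$ is the set of formulas that are valid on all models when $\Box\phi$ is read as `$\phi$ is true in every refinement'.
\end{corollary}
\begin{proof}
Let $\psi$ be epistemic. If $\psi$ is true in a refinement of $(\m,w)$, then so is some $\delta_T$ with $T\in{\mathcal T}(\psi)$. Being built from literals by $\wedge$ and $\hK_a$, this formula is true at $(\m,w)$ as well. Conversely, let $T\in{\mathcal T}(\psi)$ and let $h$ be a homomorphism from $T$ to $\m$ that sends the root to $w$. Giving each node $t$ the full valuation of $h(t)$ turns $T$ into a refinement of $(\m,w)$ that satisfies $\psi$. By induction on $\phi$, the formula $\phi\eq\phi^*$ is thus valid under the new reading. Now apply Proposition~\ref{complete}.
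\end{proof}

\section{Conclusion}

For finitely many agents, at least two, and infinitely many atoms, we have classified the extensible classes on which $APAL$ has a finitary axiomatization. On extensible classes, undecidability, the need for an infinitary rule, and the unsoundness of the fresh atom rule have one cause: some announcement leaves an agent without any secret from another. Some closure condition is needed for this. On the class of one-world models, for example, the logic is decidable although every world is transparent.

The formula $\arc$ mentions every agent, and we do not know whether the theorem holds for infinitely many agents. We have not determined the complexity of $APAL^*$. It would also be of interest to have a similar classification for other logics that quantify over announcements, such as group announcement logic.

\end{document}
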